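# Rate-optimal identification-robust inference with many weak instruments and high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, the minimax length of a confidence interval for a weighted local average treatment effect (LATE) with $K$ instruments and $p\ge N$ covariates, at every level of instrument strength $\mu^2$. The model is linear, with $s$-sparse covariate coefficients, possibly dense instrument coefficients, bounded effects, sub-Gaussian errors, and a well-conditioned sub-Gaussian design. If $K$ and $L=s\log p$ are $o(N)$, the optimal length is
$$
\min\left\{1,\ \frac1\mu\left[1+\frac K{\mu^2}+\frac{L^2}N\Big(1+\frac K{\mu^2+H}\Big)\right]^{1/2}\right\}.
$$
Here $H=L$ when coverage is conditional on the design and the instrument propensities have no specified form. It is $H=\sqrt{KL}$ when coverage is unconditional and the design is Gaussian with jointly sparse propensities. The lower bounds require $s\le p^\gamma$ for some $\gamma<1/2$. The optimal intervals use $s$ but not $\mu$, and we do not compute them in polynomial time. With constant effects and $L=o(\sqrt N)$, a polynomial-time Anderson-Rubin test has exact asymptotic size and attains the rate available with known covariate coefficients.

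## 1 Introduction

We construct identification-robust confidence intervals for a linear instrumental variables model with many weak instruments and more covariates than observations. We prove that their length cannot be improved by more than a constant factor. The result says how precisely an effect can be learned for any strength of the instruments, and it locates the point at which consistent estimation becomes impossible.

Ma (2023) develops an orthogonalized Anderson-Rubin (AR) test for the LATE with one instrument and sparse high-dimensional covariates. That paper notes the lack of a pretest for weak identification in this setting and leaves the case of many weak instruments open. Both questions require knowing what weak identification means when the covariates must be selected.

Two special cases are understood. Let $\mu^2$ be the concentration parameter and let $L=s\log p$. With $K$ instruments and known covariate coefficients, the attainable precision is
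$$
r_*(\mu)=\min\{1,\sqrt{\mu^2+K}/\mu^2\}.
$$
For a single coefficient in a sparse regression, covariate selection inflates the parametric rate by the factor $1+L/\sqrt N$. One might expect the general answer to be the product of the two. It is not. Under the conditions of Section 3, the optimal length is
$$
r_H(\mu)=\min\left\{1,\ \frac1\mu\left[1+\frac K{\mu^2}+\frac{L^2}N\Big(1+\frac K{\mu^2+H}\Big)\right]^{1/2}\right\}.\tag{1.1}
$$
For inference conditional on the instruments and covariates, the usual convention with many instruments, $H=L$. For unconditional inference in a Gaussian design with jointly sparse propensities, $H=\sqrt{KL}$. The product formula corresponds to $H=0$.

The term $K/(\mu^2+H)$ has a simple interpretation. A confounder hidden among the covariates does harm when it is correlated with the optimal combination of instruments. A researcher who knew that combination could check for such correlation. A weak first stage reveals little about the combination, so the undetected confounding can be larger. Its growth stops when a joint check over all $K$ instruments detects it, and $H$ marks that point.

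There are three consequences. First, in the same settings, consistent estimation is possible exactly when
$$
\mu^2\gg\sqrt K+\frac{L^2}N\Big(1+\frac KH\Big),
$$
and a sample statistic diverges exactly when this holds. Second, heterogeneous effects cost nothing in rate. The upper bounds allow them, while the lower bounds use constant effects. Third, a larger $K$ never tightens the sparsity condition for attaining $r_*$. The condition $L=O(\sqrt N)$ suffices for every $K=o(N)$, and sufficiently weak instruments tolerate more.

### 1.1 Relations to the Literature

Chao and Swanson (2005) obtain consistency when $\mu^2/\sqrt K\to\infty$, and Mikusheva and Sun (2022) show that this condition is necessary. Mikusheva and Sun (2024) and Kolesár, Min, Wang and Zhang (2026) allow many covariates, but fewer than $N$. Boot and Nibbering (2024) and Yap (2024) treat heterogeneous effects with many weak instruments. For one instrument, Smucler, Lanni and Masip (2025) show that the confidence set of Ma (2023) agrees with the efficient Wald interval at a fixed law.

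The closest papers are Wang, Chan and Ye (2025) and Zhang, Li and Sun (2025), which combine many weak moments with estimated nuisance functions and give sufficient conditions for asymptotic normality. At a common sparsity level, the latter requires $s^2(K+\log p)\log p=o(N)$, $K^3=o(N)$, $\mu^2\gtrsim K$, and jointly sparse propensities. Theorem 3.3 below requires $s^2\log^2p=o(N)$ and $K=o(N)$, with no propensity model and no restriction on strength. This comparison concerns rates only. Our design condition excludes strong common factors among the instruments, and we make no claim about efficiency constants.

In sparse regression, the term $L/N$ is due to Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017). Xie and Huang (2026) study linear functionals with general known loadings. In our problem the loading is the first-stage vector, which is unknown and may not be consistently estimable.

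Several tools are borrowed. Sample splitting for instruments goes back to Angrist and Krueger (1995). The balancing programs adapt Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The correction of an estimated inner product follows Bickel and Ritov (1988) and Guo, Wang, Cai and Li (2019), and Fan, Guo and Mei (2022) use such corrections with sparse instrument coefficients. One lower bound extends the hidden-confounder construction of Cai and Guo (2017). Another uses a variance-matched reference law, as in Reeves, Xu and Zadik (2019). To our knowledge, the rate (1.1) and its matching bounds are new.

### 1.2 Outline

Section 2 describes the procedures and Section 3 states the results. Section 4 evaluates the rates in an example, and Section 5 concludes. Lemmas and proofs are in the appendix.

## 2 Overview

### 2.1 Notation and Target Parameter

We observe $(Y_i,D_i,Z_i,X_i)$, $i\le N$, with $Z_i\in\mathbb R^K$ and $X_i\in\mathbb R^p$. The model is
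$$
\begin{aligned}
D&=Z'\pi+X'\beta_D+v,& E[v\mid Z,X]&=0,&&\text{(first stage)}\\
Y&=Z'\rho+X'\beta_Y+u,& E[u\mid Z,X]&=0,&&\text{(reduced form)}\\
Z&=m(X)+V,& E[V\mid X]&=0.&&\text{(propensities)}
\end{aligned}
$$
The target and the strength are
$$
\theta=\frac{\pi'\rho}{\pi'\pi},\qquad \mu^2=N\|\pi\|^2 .
$$
With constant effects, $\rho=\theta\pi$ and $\theta$ is the structural coefficient. Suppose instead that the treatment and instruments are binary, and that independence, exclusion, and monotonicity hold for each instrument given the others. Then $\rho_k/\pi_k$ is the LATE of Imbens and Angrist (1994) for instrument $k$, and $\theta$ averages these LATEs with weights proportional to $\pi_k^2$. For $K=1$ this is the parameter of Ma (2023) with a linear first stage.

We write $\|\cdot\|$ for the Euclidean or operator norm. The *design* is $\mathcal X=(Z_i,X_i)_{i\le N}$. Take $N=4n$ and split the sample into folds $I_0,\dots,I_3$ of size $n$. Bold letters with subscript $h$ stack the observations in $I_h$. Set
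$$
L=s\log p,\qquad \lambda=\sqrt{(\log p)/n},\qquad \mathcal B=\{\delta\in\mathbb R^p:\|\delta\|\le1,\ \|\delta\|_1\le\sqrt s\}.
$$
For a response $R\in\{D,Y\}$, let $\pi_R$ be its coefficient on $Z$ and let $a_R=\sqrt n\,\pi_R$. With $M=\|a_D\|^2=\mu^2/4$, we have $a_D'a_Y=\theta M$.

### 2.2 Balanced Anderson-Rubin-Type Scores

Let $\hat\beta_R$ be a pilot estimate from fold 0 and let $\tilde{\mathbf R}_h=\mathbf R_h-\mathbf X_h\hat\beta_R$. For an $n\times K$ matrix $W_h$ with $W_h'\mathbf Z_h=nI_K$, the vector
$$
q_h(R)=n^{-1/2}W_h'\tilde{\mathbf R}_h,\qquad h=1,2,
$$
estimates $a_R$. We use three choices of weights. Each depends only on the design and satisfies $W_h'\mathbf Z_h=nI_K$.

**Weights I.** Minimize $\max\{\|W\|,\ (K+L)^{-1/2}\sup_{\delta\in\mathcal B}\|W'\mathbf X_h\delta\|\}$.

**Weights II.** For a set $S$ of $s$ covariates, let $\mathbf Z_h^S$ be the least squares residual of $\mathbf Z_h$ on those covariates. Put $W_h(S)=n\mathbf Z_h^S(\mathbf Z_h^{S\prime}\mathbf Z_h^S)^{-1}$. Use the set $\hat S$ that minimizes
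$$
\operatorname{crit}(S)=n^{-1}\sup_{\delta,\tilde\delta\in\mathcal B}\big|(W_1(S)'\mathbf X_1\delta)'(W_2(S)'\mathbf X_2\tilde\delta)\big| .
$$
This criterion measures only the imbalance that recurs in both folds.

**Weights III.** Minimize $t$ over $W$, $t$, and symmetric $G$, subject to
$$
WW'\preceq tnI,\qquad \mathbf X_h'WW'\mathbf X_h\preceq t(K+\log p)\mathbf X_h'\mathbf X_h+G,\qquad \max_{j,l}|G_{jl}|\le tn\sqrt K\log p .
$$
By Schur complements, this is a semidefinite program.

A single direction $q\in\mathbb R^K$ can be balanced more accurately than all directions at once. Let $w(q)$ solve the linear program
$$
\min_w\ \max\{\|w\|_\infty,\ \|\mathbf X_3'w\|_\infty/(n\lambda)\}\quad\text{subject to}\quad \mathbf Z_3'w=nq,
$$
and put $\ell(q;R)=n^{-1/2}w(q)'\tilde{\mathbf R}_3$. Ties are broken measurably, and undefined weights are set to zero. We obtain two estimates of $a_D'a_R$:
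$$
\begin{aligned}
Q_A(R)&=q_1(D)'q_2(R),\\
Q_B(R)&=\ell(q_1(D);R)+\ell(q_2(R);D)-q_1(D)'q_2(R).
\end{aligned}
$$
With $b=(L^2/N)(1+K/H)$, their errors will be bounded by constant multiples of
$$
e_A(M)=\sqrt{K+M}+\sqrt{Mb}+b,\qquad e_B(M)=\sqrt{K+M}\,(1+L/\sqrt N)+b .
$$
Up to constants, the first bound is smaller when $M\le H$ and the second when $M\ge H$.

### 2.3 Inference Procedure

**Algorithm 2.1 (Rate-optimal interval).**

*Step 1.* For $R\in\{D,Y\}$, compute the partially penalized Lasso
$$
(\hat\pi_R,\hat\beta_R)\in\arg\min_{a,g}\ (2n)^{-1}\|\mathbf R_0-\mathbf Z_0a-\mathbf X_0g\|^2+\Lambda_0\lambda\|g\|_1 .
$$

*Step 2.* Compute $Q_A$ and $Q_B$, using either Weights I with $H=L$ or Weights II with $H=\sqrt{KL}$. Set $\hat M=\max\{Q_A(D),0\}$.

*Step 3.* Report
$$
CI=\{t\in[-1,1]:\ |Q_j(Y)-tQ_j(D)|\le\Lambda e_j(\hat M)\ \text{ for } j=A,B\}.
$$

**Algorithm 2.2 (Polynomial-time AR test).**

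*Step 1.* Compute the pilots above, and their full residuals $\hat u_i,\hat v_i$ on fold 3.

*Step 2.* Compute $q_1(D)$ with Weights III. Let $q=q_1(D)/\|q_1(D)\|$, or a fixed unit vector if $q_1(D)=0$. Set $w=w(q)$.

*Step 3.* Reject $\theta=t$ if $AR(t)>\chi^2_{1,1-\alpha}$, where
$$
AR(t)=\frac{\{w'(\tilde{\mathbf Y}_3-t\tilde{\mathbf D}_3)\}^2}{\sum_{i\in I_3}w_i^2(\hat u_i-t\hat v_i)^2}.
$$

**Remark 2.1.** Algorithm 2.1 is a theoretical benchmark. It uses $s$ and a conservative constant $\Lambda$, and we know no polynomial-time method for its weights. Algorithm 2.2 uses neither $s$ nor $\Lambda$. Neither algorithm uses $\mu$.

## 3 Theory

Throughout, $p\ge N$, $s\ge1$, and $K+L=o(N)$. The sub-Gaussian norm of a vector is the largest $\psi_2$ norm of its projections on unit vectors. We fix a constant $\kappa$, large enough that the Gaussian laws in Appendix B.2 belong to the model; a universal value suffices. The penalty constant $\Lambda_0$ is a sufficiently large constant depending on $\kappa$. For given sequences $(K,s,p)$, all $o(1)$ and $O_P$ statements are uniform over the laws allowed.

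**Assumption 3.1 (Coefficients and errors).**

(i) $\|\beta_D\|_0\le s$, $\|\beta_Y\|_0\le s$, $\pi\ne0$, and $\|\rho\|\le\|\pi\|$.

(ii) Given $\mathcal X$, the pairs $(u_i,v_i)$ are independent and centered, with sub-Gaussian norm at most $\kappa$.

**Assumption 3.2 (Design).** The pairs $(Z_i,X_i)$ are i.i.d. The vectors $X$ and $m(X)$ have sub-Gaussian norm at most $\kappa$, as does $V$ given $X$. Both $E[XX']$ and $E[VV']$ have eigenvalues at least $1/\kappa$.

**Assumption 3.3 (Gaussian design with jointly sparse propensities).** The vector $(Z,X)$ is centered Gaussian, and $m(x)=\Gamma'x$ for a matrix $\Gamma$ with at most $s$ nonzero rows.

The bound $\|\rho\|\le\|\pi\|$ places $\theta$ in $[-1,1]$. Under the LATE interpretation it holds for outcomes in $[0,1]$, and any other fixed bound can be absorbed by rescaling. The errors may be heteroskedastic and correlated with each other. Assumption 3.2 imposes no functional form on $m$, but it excludes strong factors and large sets of rare group dummies. Assumption 3.3 is used only for Theorem 3.2 and its consequences.

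For a sequence $\mu_N>0$, let $\mathcal P(\mu_N)$ denote the laws in the model under discussion that have constant effects, Gaussian errors, and $\mu^2\in[\mu_N^2/2,2\mu_N^2]$. We write $|I|$ for the length of an interval $I$.

**Theorem 3.1 (Optimal length, conditional on the design).** Fix $\alpha\in(0,1)$.

(i) Suppose Assumption 3.2 holds, and use Weights I in Algorithm 2.1. There are constants $\Lambda,C$ depending only on $(\kappa,\alpha)$ such that, with probability $1-o(1)$ over $\mathcal X$,
$$
P\big(\theta\in CI,\ |CI|\le Cr_L(\mu)\ \big|\ \mathcal X\big)\ge1-\alpha
$$
simultaneously for all coefficients and error laws satisfying Assumption 3.1.

(ii) Suppose $s\le p^\gamma$ with $\gamma<1/2$, and let the design have independent $N(0,1)$ entries. There is $c>0$ depending only on $\gamma$ such that, for any sequence $\mu_N$, with probability $1-o(1)$ over $\mathcal X$, every interval $I$ computed from the data satisfies
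$$
\inf_{P\in\mathcal P(\mu_N)}P\big(\theta\in I,\ |I|\le cr_L(\mu_N)\ \big|\ \mathcal X\big)\le2/3 .
$$

*Proof.* See Appendices B.1 and B.2.

**Theorem 3.2 (Optimal length, unconditional).** Consider the model given by Assumptions 3.1–3.3, and let $H=\sqrt{KL}$.

(i) Use Weights II in Algorithm 2.1. There are constants $\Lambda,C$ depending only on $(\kappa,\alpha)$ such that
$$
P\big(\theta\in CI,\ |CI|\le Cr_H(\mu)\big)\ge1-\alpha-o(1).
$$

(ii) Suppose $s\le p^\gamma$ with $\gamma<1/2$. There is $c>0$ depending only on $\gamma$ such that, for any sequence $\mu_N$ and all large $N$, every interval $I$ satisfies
$$
\inf_{P\in\mathcal P(\mu_N)}P\big(\theta\in I,\ |I|\le cr_H(\mu_N)\big)\le2/3 .
$$

*Proof.* See Appendices B.1 and B.2.

The same rates govern point estimation: take the midpoint of $CI$ in part (i), and center an interval at the estimator in part (ii).

**Remark 3.1.** The two rates have the same order if $\mu^2\gtrsim\sqrt{KL}$, if $K\lesssim L$, or if $L\lesssim\sqrt N$. In those cases, Theorems 3.1(i) and 3.2(ii) also give the unconditional minimax rate under Assumptions 3.1–3.2 alone, so a propensity model brings no gain in rate. The rates can differ otherwise because conditional coverage must also hold when $\pi$ is aligned with chance correlations between instruments and covariates.

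**Corollary 3.1.** In the setting of either theorem, with its value of $H$, suppose $s\le p^\gamma$ with $\gamma<1/2$. Consider the laws with $\mu^2\in[\mu_N^2/2,2\mu_N^2]$.

(i) A uniformly consistent estimator of $\theta$ exists if and only if $\mu_N^2/(\sqrt K+b)\to\infty$. This holds if and only if $\hat M/(\sqrt K+b)\to\infty$ in probability.

(ii) If $\mu_N^2/\sqrt K\to\infty$, then $r_H(\mu_N)\asymp r_*(\mu_N)$ if and only if
$$
L^2/N=O\big(1+\min\{K,H\}/\mu_N^2\big).
$$

*Proof.* See Appendix B.3.

**Theorem 3.3 (Uniform size).** Suppose Assumptions 3.1 and 3.2 hold, $\rho=\theta\pi$, $\operatorname{Var}(u_i-\theta v_i\mid\mathcal X)\ge1/\kappa$ for all $i$, and $L=o(\sqrt N)$. Then Algorithm 2.2 satisfies
$$
P\big(AR(\theta)>\chi^2_{1,1-\alpha}\big)=\alpha+o(1)
$$
uniformly in the strength of the instruments. The set $\{t\in[-1,1]:AR(t)\le\chi^2_{1,1-\alpha}\}$ has diameter $O_P(r_*(\mu))$.

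*Proof.* See Appendix B.4.

## 4 Illustration

We evaluate the formulas analytically; no simulations are reported. Let $K=N^{0.9}$, $L\asymp N^{0.55}$, and $p=N^2$. The orders of the interval lengths are as follows.

| $\mu^2$ | Known coefficients, $r_*$ | Unconditional, $r_{\sqrt{KL}}$ | Conditional, $r_L$ | Product formula, $r_0$ |
|---|---|---|---|---|
| $N^{0.5}$ | $N^{-0.05}$ | $N^{-0.05}$ | $N^{-0.025}$ | $1$ |
| $N^{0.7}$ | $N^{-0.25}$ | $N^{-0.2125}$ | $N^{-0.2}$ | $N^{-0.2}$ |
| $N$ | $N^{-0.5}$ | $N^{-0.45}$ | $N^{-0.45}$ | $N^{-0.45}$ |

In the last row the instruments are strong, and covariate selection has its familiar cost. In the first row the product formula suggests that the effect cannot be estimated consistently. In fact it can, and under Assumption 3.3 the unknown covariate coefficients cost nothing in rate.

## 5 Conclusion

We have characterized the optimal precision of linear instrumental variables inference with many weak instruments and sparse high-dimensional covariates. The characterization gives a criterion for weak identification in this model and a statistic that tracks it.

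Several questions remain. We do not know whether (1.1) can be attained in polynomial time in all regimes. Outside the cases in Remark 3.1, we know only that the unconditional rate without Assumption 3.3 lies between our two rates. Sharp constants, $K$ proportional to $N$, and designs with group dummies are also not covered.

# Appendix

Below, $c$, $C$, and the constants in $\lesssim$ may change from line to line. They depend only on $\kappa$, and on $\alpha$ or $\gamma$ where these enter.

## A Useful Lemmas

The lemmas are proved in Appendix B.5.

**Lemma A.1 (Design).** Under Assumption 3.2, with probability $1-o(1)$, for every fold $h$ and all $a\in\mathbb R^K$, $g\in\mathbb R^p$,
$$
c\|(a,g)\|-C\lambda\|g\|_1\le\frac{\|\mathbf Z_ha+\mathbf X_hg\|_1}n\le\frac{\|\mathbf Z_ha+\mathbf X_hg\|}{\sqrt n}\le C\|(a,g)\|+C\lambda\|g\|_1.\tag{A.1}
$$
On this event, $\|w(q)\|_\infty\lesssim\|q\|$ and $\|\mathbf X_3'w(q)\|_\infty\lesssim n\lambda\|q\|$ for every $q$.

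**Lemma A.2 (Pilots).** Suppose Assumption 3.1 holds, and condition on a design satisfying (A.1). With probability $1-o(1)$, $\hat\beta_R-\beta_R\in C\sqrt{L/n}\,\mathcal B$. Also $\|\hat\pi_R-\pi_R\|^2=O_P((K+L)/n)$.

**Lemma A.3 (Weights).** Suppose Assumption 3.2 holds, together with Assumption 3.3 for Weights II. With probability $1-o(1)$, the weights are well defined, $\|W_h\|\lesssim\sqrt n$, and the following bounds hold for all $\delta,\tilde\delta\in\mathcal B$.

(i) For Weights I and II, with $J=L(1+K/H)$ and $x\in\{\pi,\rho\}$,
$$
\|W_h'\mathbf X_h\delta\|^2\lesssim n(K+L),\qquad |(W_1'\mathbf X_1\delta)'(W_2'\mathbf X_2\tilde\delta)|\lesssim nJ,\qquad (x'W_h'\mathbf X_h\delta)^2\lesssim nJ\|x\|^2 .
$$
For Weights I, the event does not depend on $(\pi,\rho)$.

(ii) For Weights III, $\|W_h'\mathbf X_h\delta\|^2\lesssim n(K+L\sqrt K)$.

**Lemma A.4 (Overlap).** Let $\omega=s^{-1/2}\mathbf 1_S$ for a uniformly random $s$-subset $S$ of $\{1,\dots,p\}$, and let $\tilde\omega$ be an independent copy. If $s\le p^\gamma$ and $0<\eta<1-2\gamma$, then $E\exp(\eta L\,\omega'\tilde\omega)\to1$.

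## B Proofs of the Main Results

### B.1 Proof of Theorems 3.1(i) and 3.2(i)

Condition on a design satisfying Lemmas A.1 and A.3, and on pilots satisfying the first conclusion of Lemma A.2.

**Step 1.** We bound the errors of $Q_A$ and $Q_B$. Fix $R$ and write
$$
q_1(D)=a_D+d_1+\xi_1,\qquad q_2(R)=a_R+d_2+\xi_2 .
$$
Here $d_h$ is $n^{-1/2}W_h'\mathbf X_h$ applied to the relevant pilot error $\beta-\hat\beta$, and $\xi_h$ is $n^{-1/2}W_h'$ applied to the relevant regression error. Since $LJ/N=b$ and $\|a_R\|^2\le M$, the lemmas give
$$
\|d_h\|^2\lesssim L(K+L)/n\lesssim K+b,\qquad |d_1'd_2|\lesssim b,\qquad |a_D'd_2|+|a_R'd_1|\lesssim\sqrt{Mb}.
$$
The vectors $\xi_1,\xi_2$ are independent and centered, with covariances at most $CI_K$. By Chebyshev's inequality,
$$
(d_1+\xi_1)'(d_2+\xi_2)=O_P(\sqrt K+b),\qquad a_D'\xi_2+a_R'\xi_1=O_P(\sqrt M).\tag{B.1}
$$
Hence $Q_A(R)-a_D'a_R=O_P(e_A(M))$.

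Now let $q$ be determined by the design and folds 0, 1, 2. Lemmas A.1 and A.2 give
$$
|w(q)'\mathbf X_3(\beta_R-\hat\beta_R)|\lesssim n\lambda\|q\|\sqrt{sL/n}=L\|q\| .\tag{B.2}
$$
The inner product of $w(q)$ with the fold-3 errors has conditional mean zero and variance at most $Cn\|q\|^2$. Thus
$$
\ell(q;R)=q'a_R+\|q\|\,O_P(1+L/\sqrt N).
$$
Abbreviating $q_1=q_1(D)$ and $q_2=q_2(R)$, we have
$$
q_1'a_R+q_2'a_D-q_1'q_2=a_D'a_R-(d_1+\xi_1)'(d_2+\xi_2).
$$
Also $\|q_h\|=O_P(\sqrt{M+K+b})$, and $\sqrt b\,(1+L/\sqrt N)\le1+2b$ because $L^2/N\le b$. Together with (B.1), these give $Q_B(R)-a_D'a_R=O_P(e_B(M))$.

**Step 2.** We prove coverage. For a suitable $C_1$, with probability at least $1-\alpha/2$,
$$
|Q_j(R)-a_D'a_R|\le C_1e_j(M)\quad\text{for both }j\text{ and both }R.
$$
Work on this event and put $T=\sqrt K+b$. Then $|\hat M-M|\le C_1e_A(M)\le M/2+CT$, so $\hat M+T\asymp M+T$. Each $e_j$ is increasing and concave, with $e_j(T)\lesssim e_j(0)$. It follows that $e_j(\hat M)\asymp e_j(M)$. For all $t\in[-1,1]$,
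$$
|Q_j(Y)-tQ_j(D)-M(\theta-t)|\le2C_1e_j(M).
$$
For large enough $\Lambda$, therefore, $\theta\in CI$, and every $t\in CI$ satisfies $|t-\theta|\lesssim\min_je_j(M)/M$.

**Step 3.** We bound the length. Let $\tilde r$ be (1.1) without the truncation at one. If $M\le H$, then
$$
\sqrt{K+M}/M+\sqrt{b/M}\lesssim\tilde r,
$$
so $e_A(M)/M\lesssim\tilde r+\tilde r^2$. If $M>H$, then $\sqrt{K+M}\,(1+L/\sqrt N)/M\lesssim\tilde r$. Both choices of $H$ satisfy $H\ge L\sqrt{K/N}$, so $b\le L^2/N+L\sqrt{K/N}$, and again $b/M\lesssim\tilde r+\tilde r^2$. In either case,
$$
\min_je_j(M)/M\lesssim\tilde r+\tilde r^2 .\tag{B.3}
$$
Since $|CI|\le2$, we conclude that $|CI|\lesssim\min\{1,\tilde r\}=r_H(\mu)$. ∎

### B.2 Proof of Theorems 3.1(ii) and 3.2(ii)

Write $\mu=\mu_N$. Bold letters now stack all $N$ observations. In every construction $\mathbf Z$ has independent standard normal entries. Thus $\|\mathbf Z'\mathbf Z/N-I\|\to0$ in probability, and we may assume $\|\mathbf Z\|^2\le4N$.

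It suffices to find two priors with the following properties:

- their values of $\theta$ are $0$ and $\Delta$;
- each puts mass at least $0.99$ on $\mathcal P(\mu)$;
- the induced laws of the data are within $1/4$ in total variation.

Indeed, the events $\{0\in I,|I|<\Delta\}$ and $\{\Delta\in I,|I|<\Delta\}$ are disjoint. One of them therefore has probability at most $5/8$ under its own prior, and $(5/8)/0.99<2/3$. For Theorem 3.1 the laws are conditional on $\mathcal X$, and the priors may depend on $\mathcal X$.

We obtain $\Delta^2\asymp\min\{1,T_j\}$, with $\Delta\le1$, for each of
$$
T_1=\frac1{\mu^2},\qquad T_2=\frac K{\mu^4},\qquad T_3=\frac{L^2}{N\mu^2},\qquad T_4=\frac{L^2K}{N\mu^2(\mu^2+H)} .
$$
Taking the largest gives (1.1). We need $T_2$ only if $K\ge800$, since otherwise $\min\{1,T_2\}\lesssim\min\{1,T_1\}$. We need $T_4$ only if $\mu^2+H\le K$, and then $K\ge L\to\infty$. Let $c_1>0$ be a small constant depending on $\gamma$.

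**Step 1: the terms $T_1$ and $T_2$.** Take a standard Gaussian design, independent standard normal errors, $\beta_D=\beta_Y=0$, and $\rho=\theta\pi$.

For $T_1$, fix $\pi$ with $N\|\pi\|^2=\mu^2$. The conditional Kullback-Leibler divergence is $\Delta^2\|\mathbf Z\pi\|^2/2\le2\Delta^2\mu^2$.

For $T_2$, draw $\pi\sim N(0,\mu^2I/(NK))$. By Chebyshev's inequality, the strength is in the required range with probability at least $0.99$. In the left singular basis of $\mathbf Z$, the informative data are $K$ independent centered Gaussian pairs with covariances
$$
I_2+\nu_k(\theta,1)'(\theta,1),\qquad \nu_k\le4\mu^2/K.
$$
For covariances $\Sigma_0,\Sigma_1\succeq I$, the divergence is at most $\|\Sigma_0-\Sigma_1\|_F^2/2$. The total is therefore at most $C\Delta^2\mu^4/K$.

Pinsker's inequality gives both terms, conditionally and unconditionally.

**Step 2: a hidden confounder.** Set $\tau^2=c_1L/N$. Draw $\pi$ from a prior specified below, and put $h=\Delta\pi/\tau$. With independent standard normal errors, generate
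$$
\mathbf D=\mathbf Z\pi+\mathbf v,\qquad \mathbf Y=\tau\mathbf Zh+\boldsymbol\varepsilon,\qquad f=\tau\mathbf Y+\mathbf Zh .
$$
Independently draw a standard Gaussian $N\times p$ matrix $\Xi$, and $\omega$ as in Lemma A.4. Define
$$
P_1:\ \mathbf X=\Xi,\qquad\qquad P_0:\ \mathbf X=\Xi+f\omega' .
$$
Under $P_1$ we have $\rho=\Delta\pi$, so $\theta=\Delta$. Under $P_0$, given $(\pi,\omega)$, one observation has density proportional to
$$
\exp\Big\{-\tfrac12\big[\|z\|^2+(d-z'\pi)^2+(y-\tau z'h)^2+\|x-\omega(\tau y+z'h)\|^2\big]\Big\}.
$$
The terms in $y\,z'h$ cancel. Hence, given $(Z,X)$, the responses are independent with
$$
D\sim N(Z'\pi,1),\qquad Y\sim N\Big(\frac{\tau\,\omega'X}{1+\tau^2},\frac1{1+\tau^2}\Big).
$$
So $\rho=0$, $\theta=0$, and $\beta_Y$ is $s$-sparse.

The design under $P_0$ is Gaussian, and $Z$ depends on $X$ only through
$$
\omega'X=(1+\tau^2)Z'h+\sqrt{1+\tau^2}\,\epsilon,
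$$
where $\epsilon$ is standard normal and independent of $Z$. If $\tau,\|h\|\le1$, the covariance of $(Z,X)$ has eigenvalues between universal positive constants. Assumptions 3.1–3.3 therefore hold.

The law of $(\mathbf Z,\mathbf Y,\mathbf D)$ is the same under $P_0$ and $P_1$. Given these variables, the likelihood ratio is $E_{f,\omega}\exp(f'\mathbf X\omega-\|f\|^2/2)$. Its second moment under $P_1$ is $E\exp(t\,f'\tilde f)$, where $t=\omega'\tilde\omega\in[0,1]$ and $f,\tilde f$ are independent posterior draws.

For our priors the posterior of $f$ is $N(\bar f,A)$, with $\|A\|\le1/2$. Gaussian integration gives
$$
E[\exp(tf'\tilde f)\mid t]=\frac{\exp\{t\bar f'(I-tA)^{-1}\bar f\}}{\det(I-t^2A^2)^{1/2}}\le\exp\{t(\|A\|_F^2+2\|\bar f\|^2)\}.
$$
By Lemma A.4, the total variation distance between $P_0$ and $P_1$ tends to zero for small $c_1$, provided that with probability $1-o(1)$
$$
\|A\|_F^2+2\|\bar f\|^2\le Cc_1L\tag{B.4}
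$$
for a universal $C$.

**Step 3: the term $T_3$.** Fix $\pi$ with $N\|\pi\|^2=\mu^2$, and take $\Delta^2=\min\{1,c_1^2T_3\}$. Then $N\|h\|^2\le c_1L$ and $A=0$. With probability $1-o(1)$,
$$
\|f\|^2\le CN(\tau^2+\|h\|^2)\le Cc_1L .
$$
So (B.4) holds, which gives $T_3$ unconditionally.

For the conditional statement, the $P_1$-expectation of the total variation distance between $P_0(\cdot\mid\mathcal X)$ and $P_1(\cdot\mid\mathcal X)$ is at most twice the distance between the joint laws. Under $P_1$ the design is standard Gaussian. Moreover, $P_0(\cdot\mid\mathcal X)$ is a mixture over $\omega$ of conditional laws in $\mathcal P(\mu)$ with $\theta=0$. This gives $T_3$ for Theorem 3.1.

**Step 4: the term $T_4$ with $H=\sqrt{KL}$.** Draw $\pi\sim N(0,\mu^2I/(NK))$ and take $\Delta^2=\min\{1,c_1^2T_4\}$. Then $h\sim N(0,\sigma^2I)$, where
$$
N\sigma^2=\frac{\Delta^2\mu^2}{\tau^2K}\le\frac{c_1L}{\mu^2+\sqrt{KL}} .\tag{B.5}
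$$
Since $K\to\infty$ and $K\sigma^2\to0$, with probability $1-o(1)$ the strength is in the required range and $\|h\|\le1$.

The posterior covariance of $h$ is at most $\sigma^2I$. Thus $A$ has rank at most $K$, and
$$
\|A\|\le4N\sigma^2\le4c_1\sqrt{L/K}\le1/2,\qquad \|A\|_F^2\le16c_1^2L .
$$
The information about $h$ in $(\mathbf Y,\mathbf D)$ is $\mathcal I=\tau^2(1+\Delta^{-2})\mathbf Z'\mathbf Z$, and $\sigma^2\|\mathcal I\|\le8\mu^2/K$. Given $\mathbf Z$, the posterior mean $\bar h$ is centered Gaussian with covariance
$$
\sigma^2I-(\sigma^{-2}I+\mathcal I)^{-1}\preceq\sigma^4\mathcal I\preceq(8\sigma^2\mu^2/K)I .
$$
So with probability $1-o(1)$, by (B.5),
$$
\|\mathbf Z\bar h\|^2\le64N\sigma^2\mu^2\le64c_1L,\qquad \tau^2\|\mathbf Y\|^2\le Cc_1L .
$$
As $\bar f=\tau\mathbf Y+\mathbf Z\bar h$, condition (B.4) follows. This completes the proof of Theorem 3.2(ii).

**Step 5: the term $T_4$ with $H=L$.** Take a standard Gaussian design, and let the $N\times K$ matrix $O=O(\mathbf Z)$ be an orthonormal basis for the columns of $\mathbf Z$. Put
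$$
\nu=\mu^2/K,\qquad \sigma_1^2=\min\{\nu,c_1L/K\},\qquad \sigma_2^2=\nu-\sigma_1^2,\qquad \Delta=2\tau\sigma_1/\nu,
$$
where $\tau$ is now the largest number with $\tau^2\le c_1L/N$ and $\Delta\le1$. Then
$$
\Delta^2=\min\Big\{1,\ \frac{4c_1LK\min\{\mu^2,c_1L\}}{N\mu^4}\Big\}\asymp\min\{1,T_4\}.
$$
For $j\in\{0,1\}$, draw $\omega$ and $\zeta\sim N(0,I_K)$ independently of the design. Use independent standard normal errors, and define the coefficients by
$$
\mathbf Z\pi=O\{(-1)^j\sigma_1O'\mathbf X\omega+\sigma_2\zeta\},\qquad \rho=j\Delta\pi,\qquad \beta_Y=\tau\omega,\qquad \beta_D=0 .
$$
Then $\theta=j\Delta$. Jointly over the design and the prior, $\|\mathbf Z\pi\|^2\sim\nu\chi^2_K$. Hence, for designs of probability $1-o(1)$, each prior puts mass $1-o(1)$ on $\mathcal P(\mu)$.

Condition on $(\mathbf Z,\omega)$, so that $\mathbf X\omega\sim N(0,I_N)$. Apart from the regression errors, the $K$ coordinate pairs of $(O'\mathbf Y,O'\mathbf D)$ are independent centered Gaussians with covariance
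$$
\begin{pmatrix}\tau^2&\tau\sigma_1\\ \tau\sigma_1&\nu\end{pmatrix}\ \ (j=0),\qquad
\begin{pmatrix}\tau^2-2\tau\sigma_1\Delta+\nu\Delta^2&\nu\Delta-\tau\sigma_1\\ \nu\Delta-\tau\sigma_1&\nu\end{pmatrix}\ \ (j=1).
$$
These matrices are equal because $\nu\Delta=2\tau\sigma_1$. The components orthogonal to $O$ are independent of these pairs, and their law does not depend on $j$. Thus $(\mathbf Y,\mathbf D)$ has the same law $\mathbb Q$ given $\mathbf Z$, for both $j$ and every $\omega$.

It remains to show that $\mathbf X$ is nearly independent of $(\mathbf Y,\mathbf D)$ under each prior. The stacked responses equal $B_j\mathbf X\omega$ plus an independent Gaussian vector with covariance at least $I$. Since $0\le\Delta\sigma_1\le2\tau$,
$$
\|B_j\|_F^2=(N-K)\tau^2+K(\tau-j\Delta\sigma_1)^2+K\sigma_1^2\le2c_1L .
$$
The canonical correlations $\varrho_i$ between $\mathbf X\omega$ and the responses therefore satisfy
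$$
\sum_i\frac{\varrho_i^2}{1-\varrho_i^2}\le2c_1L .
$$
Let $\mathcal L_\omega$ be the likelihood ratio, given $\omega$, with respect to $\operatorname{Law}(\mathbf X)\otimes\mathbb Q$. In canonical coordinates $(x_i,y_i)$, Mehler's formula reads
$$
\mathcal L_\omega=\prod_i\sum_{k\ge0}\varrho_i^k\,\mathsf h_k(x_i)\mathsf h_k(y_i),
$$
where $\mathsf h_k$ are the orthonormal Hermite polynomials. Under the reference law, corresponding coordinates of $\mathbf X\omega$ and $\mathbf X\tilde\omega$ have correlation $t=\omega'\tilde\omega$. Hence
$$
E[\mathcal L_\omega\mathcal L_{\tilde\omega}]=\prod_i(1-t\varrho_i^2)^{-1}\le\exp(2c_1Lt).
$$
By Lemma A.4, both mixtures are within $o(1)$ of the same reference law in total variation. They share the law of $\mathcal X$, so the distance between their conditional laws tends to zero in probability. This proves Theorem 3.1(ii). ∎

### B.3 Proof of Corollary 3.1

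Let $T=\sqrt K+b$, so that $e_A(M)\lesssim T+\sqrt{MT}$. If $M/T\to\infty$, Step 1 of Appendix B.1 gives $\hat M/M\to1$ and $Q_A(Y)/Q_A(D)-\theta\to0$ in probability.

If $M/T$ is bounded along a subsequence, then $\hat M/T=O_P(1)$ there. Since $e_j(M)\ge T$, inequality (B.3) keeps $r_H$ away from zero along that subsequence. The lower bounds then rule out uniform consistency.

Part (ii) follows from (1.1) and
$$
\frac{1+K/\mu^2}{1+K/(\mu^2+H)}=\frac{(\mu^2+K)(\mu^2+H)}{\mu^2(\mu^2+H+K)}\asymp1+\frac{\min\{K,H\}}{\mu^2}.\qquad∎
$$

### B.4 Proof of Theorem 3.3

Work on the events of Lemmas A.1–A.3. Then $\|w\|_\infty\lesssim1$. Also $n=\|\mathbf Z_3'w\|\lesssim\sqrt n\|w\|$, so $\|w\|^2\asymp n$. By (B.2), uniformly in $t\in[-1,1]$,
$$
w'(\tilde{\mathbf Y}_3-t\tilde{\mathbf D}_3)=(\theta-t)\,nq'\pi+w'(\mathbf u_3-t\mathbf v_3)+O(L).\tag{B.6}
$$
By (A.1) and Lemma A.2, the estimated residual vectors differ from the true ones by $O_P(\sqrt{K+L})=o_P(\sqrt n)$ in norm. The square root of the denominator of $AR(t)$ is therefore
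$$
\Big\{\sum_{i\in I_3}w_i^2(u_i-tv_i)^2\Big\}^{1/2}+o_P(\sqrt n),
$$
uniformly in $t$. Given the design and folds 0 and 1, the weights are fixed. Since $L=o(\sqrt n)$, Lyapunov's theorem and Chebyshev's inequality show that $AR(\theta)$ converges to $\chi_1^2$ along every sequence of laws. This proves the size claim.

By (B.6), the accepted values of $t$ satisfy $\sup_t|\theta-t|\,|q'a_D|=O_P(1)$. In the notation of Appendix B.1, Lemma A.3(ii) gives
$$
\|d_1\|^2\lesssim(L/n)(K+L\sqrt K)=o(\sqrt K).
$$
Thus $q_1(D)'a_D=M+O_P(K^{1/4}\sqrt M)$ and $\|q_1(D)\|=O_P(\sqrt{M+K})$. Along subsequences with $M/\sqrt K\to\infty$, it follows that $1/|q'a_D|=O_P(\sqrt{M+K}/M)$, which is the stated bound. Along subsequences with $M/\sqrt K$ bounded, $r_*$ is bounded away from zero and the claim is immediate. ∎

### B.5 Proofs of Lemmas A.1–A.4

We use the standard Hoeffding, Bernstein, and covering bounds in Vershynin (2018, Chapters 2 and 4).

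We also use the following decomposition. Split a vector $g$ into blocks $g^0,g^1,\dots$ of $k$ coordinates each, in decreasing order of magnitude. Then
$$
\sum_{j\ge1}\|g^j\|\le\|g\|_1/\sqrt k.\tag{B.7}
$$
Taking $k=s$ shows that $\mathcal B$ lies in twice the convex hull of the $s$-sparse unit vectors. Choose a $1/4$-net on the unit sphere of each $s$-dimensional coordinate subspace, and let $\mathcal N$ be their union. Then $|\mathcal N|\le(9p)^s\le e^{CL}$. Any bound on $\mathcal N$ for a linear or bilinear map extends to $\mathcal B$, at the cost of a universal factor.

*Proof of Lemma A.1.* Let $U=Z'a+X'g$ with $\|(a,g)\|=1$. Since $E[V\mid X]=0$, we have $EU^2\ge\|a\|^2/\kappa$. Also $(EU^2)^{1/2}\ge\|g\|/\sqrt\kappa-C\|a\|$. Hence $EU^2\ge c$. As $U$ is sub-Gaussian,
$$
E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}\ge c.
$$
Except with probability $Ce^{-cn}$, the fold average of $|U|$ is at least $c/2$ and that of $U^2$ is at most $C$.

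Take $k=\lfloor c_0n/\log p\rfloor$ with $c_0$ small. The unit vectors $(a,g)$ with $\|g\|_0\le k$ have $\eta$-nets, support by support, of total size at most $p^k(3/\eta)^{K+k}=e^{c_0n+o(n)}$. A union bound with a small fixed $\eta$ gives (A.1) for these vectors without the $\ell_1$ terms, first the upper bound and then the lower bound. The triangle inequality and (B.7) extend it to all $g$.

For the second claim, define a seminorm on $\mathbb R^n$ by
$$
\|y\|_*=\inf_g\{n^{-1}\|y+\mathbf X_3g\|_1+\lambda\|g\|_1\}.
$$
By (A.1), $|q'a|\le C\|q\|\,\|\mathbf Z_3a\|_*$. The Hahn-Banach theorem extends the functional $\mathbf Z_3a\mapsto q'a$ to a functional $y\mapsto w'y/n$ with the same bound. Thus $\mathbf Z_3'w=nq$. Taking $y$ to be a coordinate vector gives $|w_i|\le C\|q\|$. Taking $y$ to be a column of $\mathbf X_3$ gives $\|\mathbf X_3'w\|_\infty\le Cn\lambda\|q\|$. The minimizer $w(q)$ does at least as well. ∎

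*Proof of Lemma A.2.* Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf Z_0$. Let $\boldsymbol\varepsilon$ be the error vector of $R$, let $\delta=\hat\beta_R-\beta_R$, and let $S$ be the support of $\beta_R$.

The columns of $\Pi\mathbf X_0$ have norm at most $C\sqrt n$. For large $\Lambda_0$, we thus have $\|\mathbf X_0'\Pi\boldsymbol\varepsilon\|_\infty\le n\Lambda_0\lambda/2$ with probability at least $1-2/p$. On this event the Lasso basic inequality gives
$$
n^{-1}\|\Pi\mathbf X_0\delta\|^2+\Lambda_0\lambda\|\delta_{S^c}\|_1\le3\Lambda_0\lambda\|\delta_S\|_1 .
$$
So $\|\delta\|_1\le4\sqrt s\|\delta\|$. Since $\lambda\sqrt s\to0$, (A.1) yields $\|\Pi\mathbf X_0\delta\|\gtrsim\sqrt n\|\delta\|$. Hence $\|\delta\|\lesssim\lambda\sqrt s=\sqrt{L/n}$, which proves the first claim. The second follows from (A.1) and
$$
\hat\pi_R-\pi_R=(\mathbf Z_0'\mathbf Z_0)^{-1}\mathbf Z_0'(\boldsymbol\varepsilon-\mathbf X_0\delta).\qquad∎
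$$

*Proof of Lemma A.3.* We drop the fold index where possible. By (A.1), the event $\sup_{\delta\in\mathcal B}\|\mathbf X\delta\|\le C\sqrt n$, which depends on $\mathbf X$ alone, has probability $1-o(1)$.

*Weights I.* Since $E[ZV']=E[VV']$, Bernstein's inequality and a net give, with probability $1-o(1)$,
$$
\|\mathbf Z'\mathbf V/n-E[VV']\|\lesssim\sqrt{(K+L)/n},\qquad \|\mathbf V\|\lesssim\sqrt n .
$$
Then $W^*=n\mathbf V(\mathbf Z'\mathbf V)^{-1}$ satisfies $W^{*\prime}\mathbf Z=nI$ and $W^*W^{*\prime}\preceq C\mathbf V\mathbf V'$.

Given $\mathbf X$, the variable $x'\mathbf V'\mathbf X\delta$ has sub-Gaussian norm at most $C\sqrt n$ for unit $x$ and $\delta\in\mathcal N$. A union bound over $\mathcal N$ and a net in $\mathbb R^K$ gives
$$
\sup_{\delta\in\mathcal B}\|\mathbf V'\mathbf X\delta\|^2\lesssim n(K+L).
$$
The objective at $W^*$, and hence at the minimizer, is at most $C\sqrt n$. Since $J=K+L$, the other two bounds follow from the Cauchy-Schwarz inequality.

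*Weights II.* By (A.1), $\|W_h(S)\|\le C\sqrt n$ for all $S$. Let $F_S\delta$ be the coefficient on $Z$ in the population regression of $X'\delta$ on $(Z,X_S)$, and put $\phi_S=\sqrt n\sup_{\delta\in\mathcal B}\|F_S\delta\|$. Since $W_h(S)'\mathbf Z_h=nI$ and $W_h(S)$ is orthogonal to the covariates in $S$,
$$
n^{-1/2}W_h(S)'\mathbf X_h\delta=\sqrt nF_S\delta+\zeta_h(S,\delta).\tag{B.8}
$$
Here $\zeta_h$ is $n^{-1/2}W_h(S)'$ applied to the population residuals. These residuals are Gaussian and independent of $(Z,X_S)$. Given $(Z,X_S)$ in both folds, and on the event $\max_h\|W_h(S)\|\le C\sqrt n$, the vectors $\zeta_1(S,\delta)$ and $\zeta_2(S,\tilde\delta)$ are independent centered Gaussians with covariances at most $CI_K$.

Apply Gaussian tail bounds at level $e^{-C'L}$, with $C'$ large, and take a union over $S$ and $\delta,\tilde\delta\in\mathcal N$. With probability $1-o(1)$, for all $S$, all $\delta,\tilde\delta\in\mathcal B$, and $x\in\{\pi,\rho\}$,
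$$
\begin{aligned}
\|\zeta_h(S,\delta)\|^2&\lesssim K+L,& |x'\zeta_h(S,\delta)|&\lesssim\sqrt L\,\|x\|,\\
|\sqrt n(F_S\tilde\delta)'\zeta_h(S,\delta)|&\lesssim\sqrt L\,\phi_S,\qquad& |\zeta_1(S,\delta)'\zeta_2(S,\tilde\delta)|&\lesssim\sqrt{L(K+L)} .
\end{aligned}
$$
The last bound follows by conditioning on $\zeta_2$ as well. Since $J=L+\sqrt{KL}$, we obtain
$$
|\operatorname{crit}(S)-\phi_S^2|\lesssim\sqrt L\,\phi_S+J .
$$
If $S$ contains the nonzero rows of $\Gamma$, then $F_S=0$, because $V$ is independent of $X$. Thus $\operatorname{crit}(\hat S)\lesssim J$, which is the second bound in (i). The last display then gives $\phi_{\hat S}^2\lesssim J$. The first and third bounds follow from (B.8).

*Weights III.* Write
$$
\mathbf X'\mathbf V\mathbf V'\mathbf X=\sum_i\|V_i\|^2X_iX_i'+G^\circ,\qquad G^\circ_{jl}=\sum_{i\ne i'}X_{ij}X_{i'l}V_i'V_{i'} .
$$
Since $n\le p$, we have $\max_i\|V_i\|^2\lesssim K+\log p$ with probability $1-o(1)$. For a uniformly random subset $\mathcal T$ of the fold,
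$$
G^\circ_{jl}=4E_{\mathcal T}\Big[\Big(\sum_{i\in\mathcal T}X_{ij}V_i\Big)'\Big(\sum_{i\notin\mathcal T}X_{il}V_i\Big)\Big].
$$
Given $\mathbf X$ and $\mathcal T$, the two sums are independent, with sub-Gaussian norms at most $C\sqrt n$. For $d\ge2$, their inner product has $L^d$ norm at most $C\sqrt{dn}\sqrt{Kdn}=Cdn\sqrt K$. By Minkowski's inequality, the same order bounds $G^\circ_{jl}$. Markov's inequality with $d=3\log p$ and a union bound give $\max_{j,l}|G^\circ_{jl}|\lesssim n\sqrt K\log p$ with probability $1-o(1)$.

So $W^*$ is feasible with $t\le C$. For the minimizer and $\delta\in\mathcal B$,
$$
\|W'\mathbf X\delta\|^2\lesssim n(K+\log p)+n\sqrt K(\log p)\|\delta\|_1^2\lesssim n(K+L\sqrt K).\qquad∎
$$

*Proof of Lemma A.4.* The variable $s\,\omega'\tilde\omega$ is hypergeometric. Its moment generating function is at most that of a binomial with parameters $s$ and $s/p$ (Hoeffding, 1963, Theorem 4). Hence
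$$
1\le E\exp(\eta L\,\omega'\tilde\omega)\le(1+sp^{\eta-1})^s\le\exp(p^{2\gamma+\eta-1})\to1.\qquad∎
$$
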